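# How Long Can Multiparty Stochastic Gradient Descent Stay Private? A Sharp Bound for Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiparty algorithm of Rajkumar and Agarwal [1], a third party minimizes a randomly perturbed objective using sums of noisy gradients. Their privacy argument covers the minimizer. We study everything that the third party sees, assuming that it follows the protocol. With suitable step sizes and Gaussian per-round noise, $T$ rounds add only $O(\log T/(N\lambda)^2)$ to the squared Gaussian privacy parameter, beyond a cost independent of $T$. Here $N$ is the sample size and $\lambda$ is the regularization constant. We then prove a lower bound for every protocol that approximates the same minimizer from adaptively chosen sums with nondegenerate Gaussian noise, however correlated. For each fixed smooth convex classification loss, the bounds match, including the leading constant, when $\lambda\to0$ and $(N\lambda)^2\gg d\log N$ in dimension $d$. Finally, for losses such as the logistic loss, no nondegenerate Gaussian noise process fixed in advance lets gradient descent with non-summable steps both converge almost surely and keep its view private. For these losses, an unending run of the original algorithm detects a record with certainty.

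## 1 Introduction

When several institutions train a classifier together, a coordinator usually collects their gradients. Secure summation hides the individual contributions, but the coordinator still sees one total per round, and each total says something about the records.

Rajkumar and Agarwal [1] proposed a way to keep this leakage from accumulating. Their algorithm, PSGD, adds two noise vectors to each gradient. One is fresh, and the other is drawn once and reused. Gradient descent averages out only the fresh noise, so it converges to the output $w_{\rm gop}$ of Gaussian objective perturbation, which is private. Theorem 4.2 of [1] deduces a guarantee that does not depend on the number of rounds. However, the third party also sees the path to $w_{\rm gop}$.

In this paper we determine how much that path reveals, and whether other queries or better correlated Gaussian noise could reveal less. Let $\phi$ be a smooth convex classification loss and $\sigma^2$ the variance of the reused noise. Let $\mu>1/\sigma$ be the sensitivity-to-noise ratio at which the Gaussian mechanism is exactly $(\epsilon,\delta)$-private. Put

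$$s_*^2=\inf_{u:\ \phi''(u)>0}\ \frac{\mu^2-\phi'(u)^2/\sigma^2}{\phi''(u)^2}.\tag{1}$$

When $\lambda\to0$ and $(N\lambda)^2\gg d\log N$, our main result (Theorem 5.2) says the following.

- With our choice of steps and Gaussian fresh noise, the view of PSGD stays $(\epsilon,\delta)$-private for $\exp\big((s_*^2+o(1))N^2\lambda^2\big)$ rounds, and no longer.
- By then PSGD is within $\exp\big(-(s_*^2/2+o(1))N^2\lambda^2\big)$ of $w_{\rm gop}$. No protocol built from sums with nondegenerate Gaussian noise achieves a better exponent with the same privacy.

Reusing noise therefore buys exponentially many rounds, and it does so optimally within this class. It cannot buy infinitely many for the logistic loss (Theorem 5.3). In particular, Theorem 4.2 of [1] is false if it is read as a statement about the third party's view (Corollary 5.4).

**Organization of the paper.** Section 2 gives background and related work. Section 3 defines the class of protocols. Section 4 contains the upper bound and Section 5 the lower bounds. All proofs are in the appendix.

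## 2 Preliminaries and Background

### 2.1 Differential Privacy

We absorb labels into features, so a record is a vector $x$ in the unit ball of $\mathbb R^d$. Two data sets of size $N$ are *neighbors* if one arises from the other by replacing a record with $0$.

**Definition.** A random object with law $P_D$ on data set $D$ is *$(\epsilon,\delta)$-private* if $P_D(\mathcal A)\le e^\epsilon P_{D'}(\mathcal A)+\delta$ for all events $\mathcal A$ and all ordered pairs of neighbors $D,D'$.

The definition in [1] implies this one, so our lower bounds apply to it as well. Our upper bound is for the definition above.

For the pair $\mathcal N(0,1)$, $\mathcal N(\mu,1)$, the least valid $\delta$ is [12]

$$\delta_\mu(\epsilon)=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\,\Phi(-\mu/2-\epsilon/\mu),$$

where $\Phi$ is the standard normal distribution function. This is continuous and strictly increasing in $\mu$, with limits $0$ and $1$.

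### 2.2 Objective Perturbation

Throughout, $|\phi'|\le1$, $0\le\phi''\le c$ for some $c>0$, and $\phi''$ is $c_3$-Lipschitz. The logistic loss qualifies. Let $w^*$ minimize

$$J(w)=\frac1N\sum_{i=1}^N\phi(w^\top x_i)+\frac\lambda2\|w\|^2.$$

Write

$$\Lambda=N\lambda,\qquad f_x(w)=\phi'(w^\top x)\,x,\qquad g_D(w)=N\nabla J(w)=\Lambda w+\sum_if_{x_i}(w).$$

Gaussian objective perturbation draws $\eta\sim\mathcal N(0,\sigma^2I_d)$ and returns the solution $w_{\rm gop}$ of $g_D(w)+\eta=0$.

### 2.3 Multiparty Stochastic Gradient Descent

The records are divided among $K$ parties, and the third party learns only the sum of their messages. Up to normalization, PSGD is

$$Y_t=g_D(w_t)+\eta+\rho_t,\qquad w_{t+1}=w_t-z_tY_t,\tag{2}$$

with $z_t>0$, $\sum z_t=\infty$ and $\sum z_t^2<\infty$. In [1], each $\rho_t$ is a fresh sum of $K$ independent vectors with density proportional to $e^{-b\|\rho\|}$, for a fixed $b>0$. We absorb the optional extra regularization of [1] into $\lambda$.

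The *view* consists of the third party's coins and all the sums it receives. The third party follows the protocol and does not collude with any party.

### 2.4 Related Work

Objective perturbation is due to Chaudhuri et al. [2]. See [3, 4] for other analyses of the Gaussian version. Iyengar et al. [5] add output noise to an approximate minimizer. Watkins and Arora [6] prove privacy for a late iterate of deterministic gradient descent on the perturbed objective. Altschuler and Talwar [7] bound the privacy loss of the last iterate of noisy gradient descent uniformly in time. All of these results keep the intermediate gradients hidden. When they are visible, composition with a fixed noise level gives a squared Gaussian parameter linear in $T$.

The closest impossibility result we know is Proposition IV.2 of Nozari et al. [8]. It rules out pure differential privacy for asymptotically stable iterations with independent noise of polynomially decaying variance. There the limit itself identifies the data. In our setting the limit may be private, $\delta$ may be positive, and the noise may be arbitrarily correlated, as in the mechanisms studied in [10]. Wang and Nedić [9] obtain convergence with a finite privacy budget, but for neighboring objectives whose gradients agree near the optimum.

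Several of our ingredients are known:

- Differences of gradients at nearby points have small sensitivity. This is used, for example, in [11].
- Proposition 3.1(a) is a form of fully adaptive Gaussian composition [13, 14].
- Lai and Robbins [15] showed that the summed squared error of stochastic approximation grows like $\log T$.
- The cost of steering an adapted process to a random terminal target is studied in stochastic control [16]. Our lower bound reduces to a problem of this kind and uses the classical Cameron–Martin–Girsanov change of measure.

## 3 Gaussian Sum Protocols

### 3.1 Basic Idea

This subsection is informal. A record $x$ shifts the $t$-th answer in (2) by $f_x(w_t)$. The reused noise hides the constant part $f_x(w_{\rm gop})$ at a one-time cost. The fresh noise must hide the rest, whose size is proportional to the optimization error. That error is itself caused by the fresh noise, so the scale of the fresh noise cancels. Round $t$ then costs about $(\phi''/\Lambda)^2/t$, and these costs sum to a logarithm.

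For the lower bounds, imagine giving the record a negative weight, close to $-\Lambda/\phi''$. This cancels the curvature of the objective, so solving the stationarity equation becomes very unlikely. No data set has such a weight. With Gaussian noise, however, one quantity controls the likelihood ratio for every weight. A protocol that succeeds on real data must make that quantity large.

### 3.2 The Model

**Definition.** A *Gaussian sum protocol* has a separable Hilbert space $\mathcal H$ of centered jointly Gaussian variables, with covariance as inner product. The space contains the coordinates of $\eta$ and is independent of the data and of the third party's coins. At step $j$, the third party uses its view so far to choose measurably

- a real function $q_j$ on records, and
- an element $\xi_j\in\mathcal H$ outside the span of $\xi_1,\dots,\xi_{j-1}$ (nondegeneracy).

It then learns $\sum_iq_j(x_i)+\xi_j$. After a fixed but arbitrary finite number of steps it outputs $\hat w$. The protocol is *$(\alpha,\beta)$-accurate* if $\Pr(\|\hat w-w_{\rm gop}\|>\alpha)\le\beta$ on every data set.

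A vector answer takes $d$ steps. The model allows clipped gradients, Hessians, gradient differences, momentum, correlated noise and adaptive noise levels. To generate the noise, each party can hold an independent copy of the Gaussian family, scaled by $K^{-1/2}$.

### 3.3 The Energy of a View

Fix data sets $D_0,D_1$, and let $P_0,P_1$ be the laws of the view. Let $X_j$ be the $j$-th answer minus $\sum_{x\in D_0}q_j(x)$, and put

$$b_j=\sum_{x\in D_1}q_j(x)-\sum_{x\in D_0}q_j(x).$$

Under $P_\theta$ we have $X_j=\xi_j+\theta b_j$.

Gram–Schmidt in $\mathcal H$ gives $\xi=C\chi$, where the $\chi_j$ are orthonormal and $C$ is lower triangular and invertible. Put $Z=C^{-1}X$ and $a=C^{-1}b$. The choice of $\chi_j$ and the number $a_j$ are *predictable*, meaning that they are fixed before answer $j$. Under $P_\theta$, the realized value of $\chi_j$ is $Z_j-\theta a_j$.

Orthogonal Gaussian variables are independent. By induction, given the first $j$ answers, the variables orthogonal to $\chi_1,\dots,\chi_j$ therefore keep their original joint law. Hence

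$$Z_j\mid\text{past}\ \sim\ \mathcal N(\theta a_j,1)\quad\text{under }P_\theta.\tag{3}$$

We call $V=\sum_ja_j^2$ the *energy* of the view.

**Proposition 3.1.** *Let $\mu>0$ and $\epsilon\ge0$.*

*(a) Every event $\mathcal A$ satisfies $P_0(\mathcal A)\le e^\epsilon P_1(\mathcal A)+\delta_\mu(\epsilon)+P_0(V>\mu^2)$.*

*(b) Suppose $P_0(\mathcal A)\le e^\epsilon P_1(\mathcal A)+\delta$ for every event $\mathcal A$. Then every event $\mathcal E$ satisfies*

$$\delta\ge\delta_\mu(\epsilon)-P_0(V<\mu^2,\ \mathcal E^c)-e^\epsilon P_1(\mathcal E).$$

If the noise sequence is fixed in advance with covariance $\Sigma$, then $V=b^\top\Sigma^{-1}b$. For any factorization $\Sigma=MM^\top$, this equals $\min\{\|v\|^2:Mv=b\}$. Apply this to $T$ rounds of (2), with independent $\rho_t\sim\mathcal N(0,\nu_t^2I)$ and neighbors that differ in $x$. We get

$$V\le\frac{\|f_x(w_{\rm gop})\|^2}{\sigma^2}+\sum_{t\le T}\frac{\|f_x(w_t)-f_x(w_{\rm gop})\|^2}{\nu_t^2}.\tag{4}$$

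This inequality holds along each run, so the dependence of $w_{\rm gop}$ on $\eta$ is harmless.

## 4 Privacy Analysis

We analyze PSGD with the following parameters.

---

**Algorithm 1** PSGD with Gaussian fresh noise

**Input:** $\sigma,\lambda>0$, $\beta\in(0,1)$, number of rounds $T$

1. Set $t_0=1+c/\lambda$, $\ R=N+\sigma\big(\sqrt d+\sqrt{2\log(1/\beta)}\big)$ and $\nu=\sqrt{t_0}\,R$.
2. Run (2) from $w_1=0$, with independent $\rho_t\sim\mathcal N(0,\nu^2I)$ and $z_t=1/(\Lambda(t+t_0))$.

**Output:** $w_{T+1}$

---

Define

$$\Gamma(s)=\sup_{u\in\mathbb R}\sqrt{\phi'(u)^2/\sigma^2+s^2\phi''(u)^2}\ \le\ \sqrt{\sigma^{-2}+c^2s^2}.$$

**Theorem 4.1.** *Let $h=\nu/\Lambda$ and $Q=t_0(1+2c_3h\sqrt d/c)$. For all $T\ge1$ and $\epsilon\ge0$, the view of Algorithm 1 is $(\epsilon,\delta_{\mu_T}(\epsilon)+2\beta)$-private, where*

$$\mu_T=\Gamma\!\left(\frac{\sqrt{\log T}}{\Lambda}\right)+\frac c\Lambda\left(5\sqrt{d(1+\log Q)}+3\sqrt{\log(1/\beta)}\right).$$

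*The algorithm is $\big(h\sqrt{d/(\beta T)},\,2\beta\big)$-accurate.*

The proof bounds (4) using Hardy's inequality and Gaussian concentration.

The term that grows with $T$ does not involve $d$, and nothing depends on $K$ or on how the data are split. Suppose that $\Lambda^2\gg d\log N$ and that $T$, $Q$ and $1/\beta$ are polynomial in $N$. Then $\mu_T\le1/\sigma+o(1)$, so the whole view is asymptotically as private as one Gaussian release. The expected loss of the output differs from that of $w_{\rm gop}$ by at most their distance, so generalization bounds for $w_{\rm gop}$ carry over.

The third party's honesty is needed. If it alternates between two fixed points at which $f_x$ differs, the energy grows linearly in $T$.

## 5 Lower Bounds

Our first lower bound is non-asymptotic and allows any number of steps.

**Theorem 5.1.** *Let $x$ be a unit vector. Let $D_0$ consist of records $\tau_ix$, one of which is zero, and let $D_1$ replace that zero with $x$. Let $u=x^\top w^*$, with $w^*$ computed on $D_0$. For $\alpha>0$ and $\beta\in(0,1)$ put*

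$$\Lambda'=\Lambda+c\sum_i\tau_i^2,\qquad r=\alpha+\frac{\sigma\sqrt{2\log(1/\beta)}}\Lambda,\qquad I=[u-r,u+r].$$

*Assume that $\phi''>0$ on $I$, and put*

$$\ell=\frac{\Lambda'}{\min_I\phi''},\qquad p=\frac{2(3+2\ell)(\Lambda'+c)\alpha}{\sigma}.$$

*Assume that $p\le1$ and that*

$$\mu_0=\sqrt{\frac{(|\phi'(u)|-cr)_+^2}{\sigma^2}+\frac{2\log(1/p)}{\ell^2}}-\frac{1+\sqrt{2\log(1/\beta)}}{\ell}$$

*is positive. Then every $(\alpha,\beta)$-accurate Gaussian sum protocol with an $(\epsilon,\delta)$-private view satisfies*

$$\delta\ge\delta_{\mu_0}(\epsilon)-(5+2e^\epsilon)\beta.$$

The proof lets the negative weight of Section 3.1 vary predictably over time. This gives the right constant even when the loss is not quadratic. For the logistic loss with all other parameters fixed, $\mu_0$ grows like $\sqrt{\log(1/\alpha)}$ as $\alpha\to0$.

Theorems 4.1 and 5.1 together give the main result.

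**Theorem 5.2.** *Fix a loss as in Section 2.2 with $\phi'(0)\ne0$ and $\phi''\not\equiv0$. Fix $\epsilon\ge0$ and $\delta\in(0,1)$, define $\mu$ by $\delta_\mu(\epsilon)=\delta$, and fix $\sigma>1/\mu$. Let $N\to\infty$ with $\lambda\to0$ and $\Lambda^2/(d\log N)\to\infty$.*

*Let $\alpha_N$ be the infimum of those $\alpha$ for which some $(\alpha,2/N)$-accurate Gaussian sum protocol has an $(\epsilon,\delta)$-private view. Let $T_N$ be the supremum of those $T$ for which Algorithm 1, with $\beta=1/N$, has an $(\epsilon,\delta)$-private view. Then, with $s_*$ as in (1),*

$$\lim\frac{2\log(1/\alpha_N)}{N^2\lambda^2}=\lim\frac{\log T_N}{N^2\lambda^2}=s_*^2.$$

The regime includes $\lambda=N^{-1/2}$ with $d=o(N/\log N)$. For logistic regression,

$$s_*^2=\min_{0<v<1}\frac{\mu^2-v^2/\sigma^2}{v^2(1-v)^2}.$$

**Running forever.** So far the target has been $w_{\rm gop}$. The next theorem allows any limit, and it applies to every nonzero record in every data set.

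**Theorem 5.3.** *Suppose that $\phi'<0<\phi''$ everywhere. Let $(\xi_t)_{t\ge1}$ be a centered Gaussian process in $\mathbb R^d$, fixed in advance, whose finite-dimensional marginals are nondegenerate. From a fixed $w_1$, run*

$$Y_t=g_D(w_t)+\xi_t,\qquad w_{t+1}=w_t-z_tY_t,$$

*with fixed $z_t>0$ and $\sum z_t=\infty$. Let $D_1$ arise from $D_0$ by replacing a zero record with $x\ne0$, and let $\mathcal C$ be the event that $w_t$ converges.*

*Then the total energy is infinite $P_0$-almost surely on $\mathcal C$. Consequently, the infinite view is not $(\epsilon,\delta)$-private for any finite $\epsilon$ and any $\delta<P_0(\mathcal C)$.*

The proof chooses a negative weight at which the Jacobian of objective perturbation vanishes. A likelihood ratio of finite energy cannot vanish, and this gives a contradiction.

The fresh noise in [1] is a scale mixture of Gaussians, which lets us treat that algorithm as published.

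**Corollary 5.4.** *Let $\phi,D_0,D_1$ be as in Theorem 5.3, and let $K\ge2$. For PSGD with the noise of [1], the laws of the infinite view on $D_0$ and $D_1$ are mutually singular. Hence, for every finite $\epsilon$ and every $\delta<1$, the view ceases to be $(\epsilon,\delta)$-private after finitely many rounds.*

This does not affect the privacy of $w_{\rm gop}$ released on its own.

## 6 Conclusion

In the regime of Theorem 5.2, the scheme of [1], suitably tuned, computes the perturbed minimizer with the best accuracy exponent of any private Gaussian sum protocol. The logarithmic growth of its privacy loss is therefore unavoidable in that class.

This optimality concerns accuracy and privacy, and we make no claim that the number of rounds is optimal. The restriction to noisy sums also matters, because general secure computation can run the whole optimization without revealing any gradient.

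## Appendix

We use the following standard facts. See [17] for (F1)–(F2) and [18] for (F3)–(F4).

**(F1)** For a standard Gaussian vector $\zeta$, $\operatorname{Var}F(\zeta)\le\mathbf E\|\nabla F(\zeta)\|^2$. If $F$ is $L$-Lipschitz, then $\Pr(F>\mathbf EF+Lt)\le e^{-t^2/2}$.

**(F2)** A measurable linear subspace has probability $0$ or $1$ under a centered Gaussian measure.

**(F3)** Almost surely, a square-integrable martingale converges where its predictable variation is finite, and it is $o(\text{variation})$ where that variation is infinite. A series of nonnegative adapted terms converges almost surely where the series of its conditional means converges.

**(F4)** If $L_n=dP'/dP$ on the $n$-th $\sigma$-field of a filtration, then $L_\infty=\lim L_n$ exists $P$-almost surely. Moreover, $P'(\mathcal A)\ge\mathbf E_P[L_\infty;\mathcal A]$ on the limiting $\sigma$-field.

**(F5)** Suppose that finitely many increments are conditionally $\mathcal N(0,s_j)$, where the $s_j$ are predictable and sum to a constant $s$. Then their sum is $\mathcal N(0,s)$. Indeed, if $S_n$ denotes the partial sums, then $\exp(i\omega S_n+\frac{\omega^2}2\sum_{j\le n}s_j)$ is a bounded martingale for each real $\omega$.

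### Proof of Proposition 3.1

Put $s_j=\min\{a_j^2,\ \mu^2-\sum_{k<j}s_k\}$. With independent standard normals $\zeta_j$, define

$$Z_j'=\frac{s_j}{a_j}Z_j+\sqrt{s_j-s_j^2/a_j^2}\ \zeta_j,$$

taking $Z'_j=0$ if $a_j=0$. By (3), $Z_j'$ is conditionally $\mathcal N(\theta s_j,s_j)$ under $P_\theta$.

Extend the experiment by one last variable with conditional law $\mathcal N(\theta s,s)$, where $s=\mu^2-\sum_js_j$. By (F5), the sum $S$ of this variable and all the $Z_j'$ has law $\mathcal N(\theta\mu^2,\mu^2)$.

(a) On $\{V\le\mu^2\}$ we have $Z_j'=a_jZ_j$ for all $j$. The likelihood ratio of the extended experiment is then $e^{S-\mu^2/2}$. Therefore

$$P_0(\mathcal A,V\le\mu^2)-e^\epsilon P_1(\mathcal A,V\le\mu^2)\le\mathbf E_0\big(1-e^{\epsilon+S-\mu^2/2}\big)_+=\delta_\mu(\epsilon).$$

(b) The event $\mathcal A^*=\{S\le\mu^2/2-\epsilon\}$ satisfies $P_0(\mathcal A^*)-e^\epsilon P_1(\mathcal A^*)=\delta_\mu(\epsilon)$. On $\{V\ge\mu^2\}$ the last variable is zero. Hence

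$$\mathcal A=(\mathcal A^*\cap\{V\ge\mu^2\})\cup\mathcal E$$

depends only on the view and the $\zeta_j$. The hypothesis applies to it by averaging over the $\zeta_j$. Finally,

$$P_0(\mathcal A)\ge P_0(\mathcal A^*)-P_0(V<\mu^2,\mathcal E^c),\qquad P_1(\mathcal A)\le P_1(\mathcal A^*)+P_1(\mathcal E).\qquad\square$$

### Proof of Theorem 4.1

Fix any data set $D$ and any $\|x\|\le1$. By (F1), $\|\eta\|\le R-N$ with probability at least $1-\beta$. Condition on such an $\eta$. Then $\|w_{\rm gop}\|\le R/\Lambda=h/\sqrt{t_0}$. Put $e_t=w_t-w_{\rm gop}$, $\ \zeta_t=\rho_t/\nu$ and $n_t=t+t_0-1\ge t$.

**Contraction.** The eigenvalues of $\nabla g_D$ lie in $[\Lambda,\Lambda t_0]$. Thus $w\mapsto w-z_tg_D(w)$ is Lipschitz with constant $1-z_t\Lambda=n_t/n_{t+1}$. For two noise sequences $\zeta,\zeta'$, induction gives

$$\|e_t-e_t'\|\le\frac ht\sum_{s<t}\|\zeta_s-\zeta_s'\|.$$

So $e_t$ is an $(h/\sqrt t)$-Lipschitz function of $\zeta$. Hardy's inequality, $\sum_t(t^{-1}\sum_{s\le t}v_s)^2\le4\sum_tv_t^2$, shows that the whole sequence $(e_t)_{t\le T}$ is $2h$-Lipschitz in the Euclidean norm.

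**Moments.** Since $\rho_t$ is centered and independent of $e_t$,

$$n_{t+1}^2\,\mathbf E\|e_{t+1}\|^2\le n_t^2\,\mathbf E\|e_t\|^2+dh^2.$$

Also $n_1^2\|e_1\|^2\le t_0h^2$. Summing gives the first bound below, and (F1) gives the other two:

$$\mathbf E\|e_t\|^2\le\frac{dh^2}t,\qquad\operatorname{Var}(x^\top e_t)\le\frac{h^2}t,\qquad\mathbf E\|e_t\|^4\le\frac{5d^2h^4}{t^2}.\tag{5}$$

For the last one we used $\operatorname{Var}\|e_t\|^2\le4(h^2/t)\,\mathbf E\|e_t\|^2$. The accuracy claim now follows from Markov's inequality.

**Bias.** With $H=\nabla g_D(w_{\rm gop})$, we have $\|g_D(w_t)+\eta-He_t\|\le Nc_3\|e_t\|^2/2$. Taking expectations in (2) gives

$$n_{t+1}\|\mathbf Ee_{t+1}\|\le n_t\|\mathbf Ee_t\|+\frac{c_3dh^2}{2\lambda t}.$$

Sum this, using $n_1\|e_1\|\le\sqrt{t_0}\,h$, $\ 1+\log t\le4t^{1/4}$ and $1/\lambda\le t_0/c$. The result is $\|\mathbf Ee_t\|\le h\sqrt d\,Qt^{-3/4}$. Together with (5),

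$$\|\mathbf Ee_t\|^2\le dh^2k_t,\qquad\text{where }k_t=\min\{1/t,\ Q^2t^{-3/2}\}.$$

Splitting the sum at $\lfloor Q^4\rfloor$ shows that $\sum_{t\ge1}k_t\le4(1+\log Q)$.

**Energy.** Let $u=x^\top w_{\rm gop}$ and write

$$\phi'(x^\top w_t)-\phi'(u)=\phi''(u)\,x^\top(e_t-\mathbf Ee_t)+\phi''(u)\,x^\top\mathbf Ee_t+r_t.$$

The remainder satisfies $|r_t|\le\min\{c\|e_t\|,\ c_3\|e_t\|^2/2\}$, so (5) gives $\mathbf Er_t^2\le c^2dh^2k_t$.

Let $U$ be the Euclidean norm of the sequence on the left, over $t\le T$. Minkowski's inequality gives

$$\mathbf EU\le\phi''(u)\,h\sqrt{1+\log T}+4ch\sqrt{d(1+\log Q)}.$$

Moreover, $U$ is a $2ch$-Lipschitz function of $\zeta$. By (F1), with conditional probability at least $1-\beta$,

$$\frac U\nu\le\phi''(u)\frac{\sqrt{\log T}}\Lambda+\frac c\Lambda\Big(5\sqrt{d(1+\log Q)}+3\sqrt{\log(1/\beta)}\Big).$$

By (4), $V\le\phi'(u)^2/\sigma^2+U^2/\nu^2$. The triangle inequality in $\mathbb R^2$ now shows that $V\le\mu_T^2$ with unconditional probability at least $1-2\beta$. Since $D$ was arbitrary, Proposition 3.1(a) applies to both orderings of every neighboring pair. $\square$

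### Proof of Theorem 5.1

Put $\eta_x=x^\top\eta$, $\ \hat v=x^\top\hat w$, and

$$g(v)=\Lambda v+\sum_i\tau_i\phi'(\tau_iv).$$

Then $g(u)=0$ and $\Lambda\le g'\le\Lambda'$. On $D_\theta$, the number $v=x^\top w_{\rm gop}$ solves $g(v)+\theta\phi'(v)+\eta_x=0$. With $y=(\Lambda'+c)\alpha$, accuracy implies

$$P_\theta\big(|g(\hat v)+\theta\phi'(\hat v)+\eta_x|>y\big)\le\beta\qquad(\theta=0,1).\tag{6}$$

On $D_0$ we also have $|v-u|\le|\eta_x|/\Lambda$. Since $\Pr(|\eta_x|>\sigma t)\le e^{-t^2/2}$, it follows that $P_0(\hat v\notin I)\le2\beta$.

**Step 1: what accuracy forces.** Let $\gamma_j=\langle\eta_x,\chi_j\rangle_{\mathcal H}$, which is predictable. Put

$$A=\sum_j\gamma_jZ_j,\qquad B=\sum_j\gamma_ja_j,\qquad s^2=\sigma^2-\sum_j\gamma_j^2.$$

By Section 3.3, the law of $\eta_x$ given the view is $\mathcal N(A-\theta B,s^2)$ under $P_\theta$. The residual in (6) is therefore conditionally $\mathcal N(m_\theta,s^2)$, where

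$$m_\theta=g(\hat v)+A+\theta\big(\phi'(\hat v)-B\big).$$

If $|m_\theta|>y$ or $s>2y$, this law gives $[-y,y]$ mass at most $1/2$. So (6) implies $P_\theta(|m_\theta|>y\text{ or }s>2y)\le2\beta$.

Define two events of the view:

$$\mathcal E=\{|m_1|>y\},\qquad\mathcal G=\{|m_0|\le y,\ |m_1|\le y,\ s\le2y,\ \hat v\in I\}.$$

We have shown that

$$P_1(\mathcal E)\le2\beta,\qquad P_0(\mathcal G^c\cap\mathcal E^c)\le4\beta.\tag{7}$$

**Step 2: a change of variable.** Define $\Psi$ on the interval $\phi'(I)$ by $\Psi(\phi'(v))=g(v)$. Extend it continuously to $\mathbb R$, with slope $\ell$ on both sides. Then $\Psi$ is increasing and $\ell$-Lipschitz, and it vanishes at $\phi'(u)$. The distance from $0$ to $\phi'(I)$ is at least $k=(|\phi'(u)|-cr)_+$. Hence $|\Psi(0)|\ge\ell k$.

On $\mathcal G$ we have $|g(\hat v)+A|\le y$ and $|\phi'(\hat v)-B|\le2y$. Therefore

$$|A+\Psi(B)|\le(1+2\ell)y\quad\text{on }\mathcal G.\tag{8}$$

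**Step 3: a law under which $\mathcal G$ is rare.** The partial sums $B_j=\sum_{i\le j}\gamma_ia_i$ are predictable. So there are predictable $\psi_j\in[0,\ell]$ with

$$\Psi(B_j)-\Psi(B_{j-1})=\psi_j\gamma_ja_j.$$

Let $\tilde P$ be the law on views under which the coins are unchanged and $Z_j$ is conditionally $\mathcal N(-\psi_ja_j,1)$. By telescoping,

$$W:=\sum_j\gamma_j(Z_j+\psi_ja_j)=A+\Psi(B)-\Psi(0).$$

Let $\zeta$ be an independent standard normal. By (F5), $W+s\zeta\sim\mathcal N(0,\sigma^2)$ under $\tilde P$. On $\mathcal G\cap\{|\zeta|\le1\}$, inequality (8) gives

$$|W+s\zeta+\Psi(0)|\le(3+2\ell)y=p\sigma/2.$$

Use $\Pr(|\zeta|\le1)\ge1/2$ and $p\le1$, and bound the normal density on this interval. We obtain

$$\tilde P(\mathcal G)\le p\,e^{-(\ell k/\sigma-1)_+^2/2}=e^{-R_0^2/2},\qquad R_0:=\sqrt{(\ell k/\sigma-1)_+^2+2\log(1/p)}.$$

Put $R_1=\ell\mu_0>0$. The triangle inequality in $\mathbb R^2$ gives $R_0-R_1\ge\sqrt{2\log(1/\beta)}$.

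**Step 4: the energy is large.** We have

$$L=\frac{d\tilde P}{dP_0}=\exp\Big(-\sum_j\psi_ja_jZ_j-\frac12\sum_j\psi_j^2a_j^2\Big).$$

Let $\mathcal G'=\mathcal G\cap\{V\le\mu_0^2\}$. On this event $\sum_j\psi_j^2a_j^2\le R_1^2$. For $q>0$, the variable $\exp(q\sum\psi_ja_jZ_j-\frac{q^2}2\sum\psi_j^2a_j^2)$ has mean one under $P_0$. Hence

$$\mathbf E_0[L^{-q};\mathcal G']\le e^{q(q+1)R_1^2/2}.$$

Hölder's inequality now gives

$$P_0(\mathcal G')\le\mathbf E_0[L;\mathcal G']^{\frac q{1+q}}\ \mathbf E_0[L^{-q};\mathcal G']^{\frac1{1+q}}\le\exp\Big(-\frac{qR_0^2}{2(1+q)}+\frac{qR_1^2}2\Big).$$

Choosing $1+q=R_0/R_1$ yields $P_0(\mathcal G')\le e^{-(R_0-R_1)^2/2}\le\beta$.

Together with (7), this gives $P_0(V<\mu_0^2,\mathcal E^c)\le5\beta$ and $P_1(\mathcal E)\le2\beta$. Proposition 3.1(b) completes the proof. $\square$

### Proof of Theorem 5.2

The assumptions give $0<s_*<\infty$. For large $N$ we have $1\le\Lambda\le N$ and $d\le N^2$. So $h$ and $Q$ are at most polynomial in $N$, and the second term of $\mu_T$ tends to zero.

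**Achievability.** Let $0<s<s_*$. By (1), $\Gamma(s_*)\le\mu$. Therefore

$$\Gamma(s)^2\le\Big(1-\frac{s^2}{s_*^2}\Big)\frac1{\sigma^2}+\frac{s^2}{s_*^2}\,\mu^2<\mu^2.$$

By Theorem 4.1, the view of $\lfloor e^{s^2\Lambda^2}\rfloor$ rounds is $(\epsilon,\delta)$-private for large $N$. Thus $\liminf\Lambda^{-2}\log T_N\ge s_*^2$.

Whenever $T$ rounds are private, the same theorem gives $\alpha_N\le h\sqrt{dN/T}$. Hence

$$\log T_N\le2\log(1/\alpha_N)+O(\log N).$$

Since $\log N=o(\Lambda^2)$, it remains to show that $\limsup2\Lambda^{-2}\log(1/\alpha_N)\le s_*^2$.

**Converse.** Let $s>s_*$. By (1), there is a $u_*$ with $\phi''(u_*)>0$ and

$$\mu_1^2:=\phi'(u_*)^2/\sigma^2+s^2\phi''(u_*)^2>\mu^2.$$

Let $D_0$ consist of a zero record and $N-1$ copies of $\tau x$, where $\tau=-\lambda u_*/\phi'(0)\to0$. For the function $g$ of the previous proof,

$$\frac{g(u_*)}\Lambda=u_*-\frac{N-1}N\,u_*\,\frac{\phi'(\tau u_*)}{\phi'(0)}\to0.$$

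Since $g'\ge\Lambda$, the zero $u$ of $g$ tends to $u_*$. Also $\Lambda'/\Lambda=1+O(\lambda)\to1$.

Apply Theorem 5.1 with $\alpha=e^{-s^2\Lambda^2/2}$ and $\beta=2/N$. Then

$$r\to0,\qquad\frac\ell\Lambda\to\frac1{\phi''(u_*)},\qquad2\log(1/p)=s^2\Lambda^2-O(\log\Lambda).$$

The hypotheses of that theorem hold for large $N$, and $\mu_0\to\mu_1$. Since $\delta_{\mu_1}(\epsilon)>\delta$, no $(\alpha,2/N)$-accurate protocol has an $(\epsilon,\delta)$-private view once $N$ is large. So $\alpha_N\ge e^{-s^2\Lambda^2/2}$. Let $s\downarrow s_*$. $\square$

### Proof of Theorem 5.3

For every real $\theta$, let $g_\theta=g_{D_0}+\theta f_x$. Let $P_\theta$ be the law of the view when the iteration uses $g_\theta$. Then (3) holds for every $\theta$, so after $n$ steps

$$\frac{dP_\theta}{dP_0}=e^{\theta M_n-\theta^2V_n/2},\qquad M_n=\sum_{j\le n}a_jZ_j,\quad V_n=\sum_{j\le n}a_j^2.$$

Put $V=\lim V_n$, and suppose for a contradiction that $P_0(\mathcal C,V<\infty)>0$. By (F3), there is a $k$ for which

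$$\mathcal B=\mathcal C\cap\{V\le k,\ \sup_n|M_n|\le k\}$$

has positive probability under $P_0$.

**The limit solves a perturbed equation.** Let $\bar\xi_T=\sum_{t\le T}z_t\xi_t\big/\sum_{t\le T}z_t$. Summing the iteration gives

$$\bar\xi_T=\frac{w_1-w_{T+1}}{\sum_{t\le T}z_t}-\frac{\sum_{t\le T}z_tg_\theta(w_t)}{\sum_{t\le T}z_t}.$$

On $\mathcal C$ this converges to $-g_\theta(w_\infty)$, where $w_\infty=\lim w_t$. In particular, $\bar\xi_T$ converges with positive probability, and hence almost surely by (F2).

Its limit has a centered Gaussian law $\gamma$ that does not depend on $\theta$. Let $S$ be the subspace on which $\gamma$ is nondegenerate, and put $m=\dim S$. By the symmetry of $\gamma$, every Borel set $E$ satisfies

$$P_\theta(\mathcal C,\ g_\theta(w_\infty)\in E)\le\gamma(E).\tag{9}$$

The map $g_0$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Put

$$F=f_x\circ g_0^{-1},\qquad\pi(E)=P_0(\mathcal B,\ g_0(w_\infty)\in E).$$

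Then $\pi$ is nonzero, $\pi\le\gamma$, and $g_\theta\circ g_0^{-1}=\mathrm{id}+\theta F$. By (F4) and (9), for every compact $E$ and every real $\theta$,

$$e^{-|\theta|k-\theta^2k/2}\,\pi(E)\le\gamma\big((\mathrm{id}+\theta F)(E)\big).\tag{10}$$

**The record lies in $S$.** Take $\theta=1$ and a compact $E\subset S$ with $\pi(E)>0$. By (10), some $y\in S$ has $y+F(y)\in S$. Since $F(y)$ is a nonzero multiple of $x$, we get $x\in S$. Hence $m\ge1$, and $\mathrm{id}+\theta F$ maps $S$ into $S$ for every $\theta$.

**A vanishing Jacobian.** The measure $\pi$ is nonzero and absolutely continuous on $S$. By Lebesgue differentiation, there is a point $y_0\in S$ such that the closed balls $E_r\subset S$ of radius $r$ about it satisfy $\liminf_{r\to0}r^{-m}\pi(E_r)>0$. With $w_0=g_0^{-1}(y_0)$,

$$\nabla F(y_0)\,x=\kappa x,\qquad\kappa=\phi''(x^\top w_0)\ x^\top\big(\nabla g_0(w_0)\big)^{-1}x>0.$$

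Take $\theta=-1/\kappa$. The derivative at $y_0$ of $\mathrm{id}+\theta F$, as a map from $S$ to $S$, annihilates $x$. So the image of $E_r$ lies within $o(r)$ of an $(m-1)$-dimensional ball of radius $O(r)$, and it has volume $o(r^m)$. Since $\gamma$ has a bounded density on $S$, this contradicts (10). Thus $V=\infty$ almost surely on $\mathcal C$.

Now suppose that the view is $(\epsilon,\delta)$-private. Apply Proposition 3.1(b) to the first $n$ steps, with $\mathcal E$ empty, and let $n\to\infty$. This gives $\delta\ge\delta_\mu(\epsilon)-(1-P_0(\mathcal C))$ for every $\mu$. Letting $\mu\to\infty$ gives $\delta\ge P_0(\mathcal C)$. $\square$

### Proof of Corollary 5.4

The identity

$$\int_0^\infty s^{-1/2}e^{-r^2/(2s)-b^2s/2}\,ds=\frac{\sqrt{2\pi}}b\,e^{-br}$$

shows that the density proportional to $e^{-b\|\rho\|}$ is a mixture of the laws $\mathcal N(0,sI_d)$. The mixing law is gamma with shape $(d+1)/2$ and rate $b^2/2$.

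We may therefore write $\rho_t=\sqrt{S_t}\,\zeta_t$. Here the $\zeta_t$ are standard normal, the $S_t$ are gamma with shape $K(d+1)/2\ge2$, and all are independent. In particular, $\mathbf ES_t$ and $\mathbf ES_t^{-1}$ are finite.

The perturbed objective is smooth and strongly convex, the fresh noise is centered with finite variance, $\sum z_t=\infty$, and $\sum z_t^2<\infty$. So $w_t\to w_{\rm gop}$ almost surely on either data set [19]. In particular, $w_{\rm gop}$ and

$$\Delta_t=f_x(w_t)-f_x(w_{\rm gop})$$

are functions of the infinite view.

Given $(S_t)$, the noise is a nondegenerate Gaussian process. Theorem 5.3 and (4) then give $\sum_t\|\Delta_t\|^2/S_t=\infty$ almost surely on $D_0$.

Now use the filtration generated by $\eta$ and the past noise. In it $\Delta_t$ is bounded and predictable, and $S_t$ is independent of the past. By (F3), $\sum_t\|\Delta_t\|^2=\infty$ almost surely on $D_0$.

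On $D_\theta$ we have $\eta=-g_{D_0}(w_{\rm gop})-\theta f_x(w_{\rm gop})$. The statistic

$$\hat\theta_T=\frac{\sum_{t\le T}\Delta_t^\top\big(Y_t-g_{D_0}(w_t)+g_{D_0}(w_{\rm gop})\big)}{\sum_{t\le T}\|\Delta_t\|^2}$$

therefore equals

$$\theta+\frac{\sum_{t\le T}\Delta_t^\top\rho_t}{\sum_{t\le T}\|\Delta_t\|^2}.$$

By (F3), it converges to $\theta$ almost surely where the denominator diverges. So the event $\{\sum_t\|\Delta_t\|^2=\infty,\ \hat\theta_T\to0\}$ has probability one on $D_0$ and zero on $D_1$.

Finally, this event can be approximated in $(P_0+P_1)$-measure by events that depend on finitely many rounds. For any finite $\epsilon$ and any $\delta<1$, one of those events violates $(\epsilon,\delta)$-privacy. $\square$
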